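# Split Release: How Much of Contextual Differential Privacy Can Standard Differential Privacy Recover?

Claude

*Autonomous unpublished manuscript*

## Abstract

Sadia, Chen and Roy Chowdhury give two ways to answer a query that touches both authorized and unauthorized records. *Split release* discloses the authorized records exactly and protects everything else it sends with standard differential privacy (DP). *Contextual DP* relaxes the guarantee by holding the authorized records fixed. We ask how much accuracy this relaxation buys. For every join counting query, we give a split release whose error is, up to logarithms, at most the geometric mean of the standard and contextual errors. For every join of a private fact table with authorized tables, we determine the optimal split-release error up to a constant factor, for all domain sizes. With domains of size $n$, split release matches contextual DP exactly when the authorized attribute sets are nested, and otherwise loses a factor $\Omega(\sqrt n)$. The lower bound covers all mechanisms, every constant $\varepsilon$, and small constant $\delta$.

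## 1 Introduction

A hospital researcher asks: "How many prescriptions gave a study drug to a study patient?" The query is

$$q_0=\big|\mathsf{StudyPatient}(a)\bowtie\mathsf{Prescription}(a,b)\bowtie\mathsf{StudyDrug}(b)\big|.$$

Policy lets the researcher see both study rosters, but not the prescriptions. With $n$ patients and $n$ drugs, one roster entry can move the count by $n$, so standard DP has error of order $n$. Contextual DP, introduced in the PIMENTO framework [1], treats the rosters as public and has constant error. Its answer, however, gives the rosters no protection from anyone else who sees it.

PIMENTO also offers split release, whose noisy part satisfies standard DP and can therefore be logged or published. That mode is proposed for queries whose authorized and unauthorized portions can be answered separately. Query $q_0$ seems unsuited to it, since every join result mixes the two portions. Yet the best split release answers $q_0$ with error $\Theta(\sqrt n)$.

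**Noise that the view cancels.** A DP message can depend only weakly on each authorized tuple, but it can depend strongly on all of them together. We use this freedom to shape the noise so that most of it cancels when the querier joins the message with the authorized tables. We then determine how much can be made to cancel.

**Our contributions.**

- **A bound for every join.** Split release under pure DP achieves the geometric mean of the standard and contextual errors, up to logarithms (Theorem 1).
- **The optimal error for fact-table joins.** We give a formula for the optimal error, a mechanism attaining it, and a matching lower bound (Theorems 2 and 3). No logarithm of the domain size separates the bounds.
- **A separation of the two modes.** We identify the fact-table joins for which the exact view and a standard DP message cannot replace contextual DP. We also find the optimal error of every self-join-free join whose authorized tables are unary (Corollaries 1 and 2).

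## 2 Background

**Databases and queries.** Let $\mathcal T$ be a finite set of possible tuples. A database is a vector $D\in\{0,1\}^{\mathcal T}$, and neighbors differ in one coordinate. A join counting query with $d$ atoms, allowing selections and self-joins, is a multilinear polynomial $q(D)$ of degree at most $d$ with nonnegative coefficients. We write $\partial_S$ for the mixed partial derivative in the variables $S\subseteq\mathcal T$.

**Authorization.** The context designates a fixed subset of $\mathcal T$ as authorized. We write $D=(x,y)$, where $x$ is the authorized view. This covers the views $\bot$, $R_i$ and $\sigma_\varphi(R_i)$ of [1].

**Privacy.** A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal M(D)\in E]\le e^\varepsilon\Pr[\mathcal M(D')\in E]+\delta$ for all events $E$ and neighbors $D,D'$. Contextual DP requires this only for neighbors with the same $x$. The corresponding global sensitivities are

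$$\mathrm{GS}=\max_{i\in\mathcal T}\partial_iq(\mathbf 1),\qquad \mathrm{CS}=\max_{i\text{ unauthorized}}\partial_iq(\mathbf 1).$$

**Key properties.** Besides composition and post-processing [2], we use four known facts.

- **(P1) Privacy loss [2].** Suppose that for all ordered neighbors $D,D'$, the log-likelihood ratio of $\mathcal M(D)$ to $\mathcal M(D')$ is at most $\varepsilon$ with probability at least $1-\delta$ under $\mathcal M(D)$. Then $\mathcal M$ is $(\varepsilon,\delta)$-DP.
- **(P2) Smooth sensitivity [3].** Suppose $|f(D)-f(D')|\le\Psi(D)\le e^\beta\Psi(D')$ for all neighbors. Let $\nu$ have density proportional to $1/(1+z^4)$, so that $\mathbb E\nu^2=1$. Then $f(D)+\Psi(D)\nu/\beta$ is $(10\beta,0)$-DP.
- **(P3) Hypercontractivity [4, Thm. 9.21].** A polynomial $P$ of degree at most $d$ in independent uniform signs satisfies $\|P\|_t\le(t-1)^{d/2}\|P\|_2$ for $t\ge2$.
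- **(P4) Sauer–Shelah [5].** If a subset of $\{0,1\}^b$ shatters no set of more than $\theta b$ coordinates, with $\theta\le1/2$, then it has at most $\sum_{i\le\theta b}\binom bi\le2^{h(\theta)b}$ elements. Here $h$ is the binary entropy.

## 3 Problem Statement

We allow every mechanism with the guarantee that [1] assigns to split release: an exact authorized view together with a standard DP message.

**Definition 1 (Split release).** An $(\varepsilon,\delta)$-*split release* consists of an $(\varepsilon,\delta)$-DP mechanism $\mathcal M$ and a decoder. The answer is $\mathrm{Dec}(x,\mathcal M(x,y))$. Its *error* is its root mean squared error on the worst database.

The decoded answer satisfies contextual DP, and every standard DP answer is a split release. For fixed $\varepsilon$ and $\delta\le1/2$, Laplace noise and a two-point argument show that the optimal contextual and standard errors are $\Theta(\mathrm{CS})$ and $\Theta(\mathrm{GS})$. This leaves the following question.

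> *Where between $\mathrm{CS}$ and $\mathrm{GS}$ does the optimal split-release error lie?*

**Self-join-free queries.** Our exact results concern natural joins of distinct relations, each wholly authorized or wholly private. Let $V$ be the set of attributes. For $U\subseteq V$, let $[U]$ be the product of their domains, and put $N(U)=|[U]|$, with $N(\emptyset)=1$.

There is at least one private relation, and $p$ ranges over the private relations' attribute sets. The authorized relations $x_1,\dots,x_m$ have attribute sets $e_1,\dots,e_m$, sorted so that $N(e_1)\le\dots\le N(e_m)$. Put $U_j=e_1\cup\dots\cup e_j$ and

$$\Phi_j=\prod_{i=1}^{j}\min\big\{N(U_{i-1}\setminus e_i),\;N(e_i\setminus U_{i-1})\big\},\qquad\Phi=\Phi_m.\tag{1}$$

A *fact-table query* is one in which every private relation contains all of $V$. Since $\mathrm{CS}=\max_pN(V\setminus p)$, these are exactly the self-join-free queries whose contextual error stays bounded as the domains grow.

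## 4 Split Release: Mechanisms and Limits

Two simple approaches fail on $q_0$.

- **Strawman Solution 1.** Add constant noise to the count. This message is not standard DP, because one roster entry can shift it by $n$.
- **Strawman Solution 2.** Add independent noise to each cell of $\mathsf{Prescription}$ and let the querier compute the join. This is DP, but up to $n^2$ noise terms accumulate, so the error is again of order $n$.

### 4.1 Releasing the Residual

We repair the second strawman by also releasing its error. One roster entry changes that error by a sum of at most $n$ independent centered terms, which has size about $\sqrt n$. The same idea applies to every join.

> **Alg. 1: Residual release.**
>
> 1. Apply $(\varepsilon/2)$-DP randomized response to each bit of $y$. Debias the result to obtain $\tilde y$ with $\mathbb E\tilde y=y$.
> 2. Treating $\tilde y$ as a constant, let $f(x,y)=q(x,y)-q(x,\tilde y)$. With $\beta=\varepsilon/20$, compute
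> $$a_k(D)=\max_{|S|=k}|\partial_Sf(D)|,\qquad\Psi(D)=\sum_{k=1}^d\beta^{1-k}a_k(D).$$
> 3. Send $\tilde y$ and $w=f(D)+\Psi(D)\nu/\beta$, with $\nu$ as in (P2).
>
> **Decoder:** return $q(x,\tilde y)+w$.

**Theorem 1 (Geometric mean).** *For every join counting query with $d$ atoms, every authorization and every $\varepsilon>0$, Alg. 1 is an $(\varepsilon,0)$-split release with error*

$$O_{d,\varepsilon}\Big(\sqrt{\mathrm{GS}\cdot\mathrm{CS}}\;\log^{d/2}(2|\mathcal T|)\Big)$$

*(proof in App. A.1).*

### 4.2 Layered Noise

For self-join-free queries, we can often do better by also cancelling noise in intermediate results.

**Intermediate counts.** Let $v(y)\in\mathbb R^{[U_m]}$ count the join of the private relations, grouped by $U_m$. Define $C_j:\mathbb R^{[U_j]}\to\mathbb R^{[U_{j-1}]}$ by

$$(C_jz)(u)=\sum_{t\in[U_j]:\ t|_{U_{j-1}}=u}x_j(t|_{e_j})\,z(t).$$

Put $W_j=C_{j+1}\cdots C_m$, with $W_m=I$. Then $W_jv(y)$ counts the join without $x_1,\dots,x_j$, grouped by $U_j$. In particular, $W_0v(y)=q(D)$. Let

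$$\Delta_j=\max_p\frac{N(V\setminus p)}{\sqrt{N(U_j\setminus p)}},\qquad\Gamma=\max_{0\le j\le m}\Delta_j\sqrt{\Phi_j}.$$

For fact-table queries, $\Delta_j=1$ and $\Gamma=\sqrt\Phi$.

**Layers.** Cut the sorted list of authorized relations after each $j\in\{1,\dots,m-1\}$ with $N(e_{j+1})>N(U_j)$. Write the resulting endpoints as $0=j_0<\dots<j_L=m$. Layer $l$ consists of the indices in $(j_{l-1},j_l]$.

> **Alg. 2: Layered release.**
>
> 1. Set $\kappa=\min\{\varepsilon,1\}/(6\ln(e/\delta))$ and $\tau=\kappa/\sqrt{L+1}$.
> 2. For $0\le l\le L$, set $\sigma_l=\tau^{-(L-l+1)}\,\Gamma/\sqrt{\Phi_{j_l}}$.
> 3. Form $\Lambda_x=\sum_{l=0}^L\sigma_l^{-2}\,W_{j_l}^\top W_{j_l}$.
> 4. Send $\tilde v\sim\mathcal N\big(v(y),\Lambda_x^{-1}\big)$.
>
> **Decoder:** return $W_0\tilde v$.

The message is a single noisy table, which the querier joins with the authorized relations. Only its covariance depends on $x$. For a fixed query, both algorithms run in time polynomial in $|\mathcal T|$.

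**Theorem 2 (Layered release).** *For every self-join-free query, $\varepsilon>0$ and $\delta\in(0,1)$, Alg. 2 is an $(\varepsilon,\delta)$-split release with error at most*

$$\left(\frac{6\sqrt{m+1}\,\ln(e/\delta)}{\min\{\varepsilon,1\}}\right)^{m+1}\Gamma$$

*(proof in App. A.2).*

### 4.3 A Matching Lower Bound

Take a random database $(X,Y)$. Draw a second fact table $Y'$ from the posterior distribution given $X$ and the message. An accurate decoder forces $Y$ and $Y'$ to give almost the same count. Privacy, however, leaves each bit of $X$ uncertain even given $Y$ and $Y'$. So $Y-Y'$ must almost cancel against many different views.

We remove the authorized relations one at a time and show that this confines $Y-Y'$ near a small family of low-dimensional subspaces. Each removal divides the distance per coordinate by the square root of one factor of (1), up to a constant. If the error is far below $\sqrt\Phi$, then $Y$ has too little entropy left for the message to be private.

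**Theorem 3 (Lower bound).** *For every $m$ and $\varepsilon>0$ there is $c_0>0$ with the following property. Take any fact-table query with $m$ authorized relations, any domain sizes, and $0\le\delta\le c_0$. Every $(\varepsilon,\delta)$-split release errs by more than $c_0\sqrt\Phi$ with probability more than $c_0$ on some database (proof in App. A.3).*

## 5 Comparing the Release Modes

Fix the query, $\varepsilon>0$, and a sufficiently small constant $\delta>0$. Hidden constants do not depend on domain sizes. Both corollaries are proved in App. A.4.

**Corollary 1 (Fact-table queries).** *The optimal split-release error of a fact-table query is $\Theta(\sqrt\Phi)$. If all domains have size $n$, it is $\Theta(1)$ when $e_1\subseteq\dots\subseteq e_m$, and $\Omega(\sqrt n)$ otherwise.*

| Authorized relations | Standard DP | Split release | Contextual DP |
|---|---|---|---|
| $R(a),\ S(a,b)$ | $n$ | $1$ | $1$ |
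| $R(a),\ S(b)$ | $n$ | $n^{1/2}$ | $1$ |
| $R(a),\ S(b,c)$ | $n^2$ | $n^{1/2}$ | $1$ |
| $R(a),\ S(b),\ P(c,d)$ | $n^3$ | $n^{3/2}$ | $1$ |
| $R(a),\ S(b),\ P(a,b,c),\ Q(a,b,d)$ | $n^3$ | $n$ | $1$ |
| $R_1(a_1),\dots,R_k(a_k)$ | $n^{k-1}$ | $n^{(k-1)/2}$ | $1$ |

*Table 1: Order of the optimal error, with one private table on all attributes shown.*

The last row shows that the geometric mean in Theorem 1 cannot be improved in general.

**Corollary 2 (Unary authorized relations).** *Consider any self-join-free query with domains of size $n$ and unary authorized relations. Let $a_p=|p\cap U_m|$. The optimal split-release error is*

$$\Theta\Big(\max_p\ n^{\,|V\setminus p|+\max\{a_p-1,\,0\}/2}\Big).$$

**Choosing a mode.** For nested fact-table queries, a custodian can keep standard DP for the message at a constant-factor cost in error. For all other fact-table queries, contextual DP gives a polynomial gain that no decoder can reproduce.

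**Limitations.** We study worst-case error over finite domains, whereas the residual sensitivity used in [1] adapts to the instance. The constants are not optimized. We do not determine the optimal error for arbitrary joins, or whether Theorem 2 has a pure DP counterpart.

## 6 Related Work

**Policy-aware DP.** Blowfish [6], DP4SQL [7] and PIMENTO [1] reduce noise by changing the neighbor relation. We keep the standard relation and give the authorized information to the decoder. We know of no earlier bounds for joins in this model.

**Billboard mechanisms.** Decoding a DP message with one's own data is the billboard model of Hsu et al. [8]. The closest separation is by Aliakbarpour et al. [9], who show that billboards are weaker than joint DP for multitask learning. There, a decoder's whole input is one protected unit, so the billboard can barely depend on it. Here the view contains many protected units. Our mechanisms exploit this, and our lower bound must allow for it.

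**Noise design.** Strawman 2 is the randomized-response approach to cut release [10]. Following randomized response with a second noisy statistic appears in [11, 12]. The bound $\Psi$ follows the idea of residual sensitivity [13], applied to a signed polynomial. Alg. 2 combines the weighted linear measurements of the matrix mechanism [14] with Gaussian noise whose covariance is data-dependent but stable [15, 16].

**Lower bounds.** McGregor et al. [17] and Haitner et al. [18] use the unpredictability of individual input bits to prove $\sqrt n$-type bounds for two-party inner products. Those bounds do not apply to a custodian who sees both inputs and can release an inner product with constant error. Posterior resampling is a standard device (see, e.g., [19]). Deducing low-dimensional structure from concentration is the theme of inverse Littlewood–Offord theory [20], though we use no theorem from it.

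## 7 Conclusion

On a logarithmic scale, split release recovers at least half of the accuracy that contextual DP gains on any join count, up to logarithmic factors. For fact-table queries, the remaining gap is $\Theta(\sqrt\Phi)$.

## Ethical Considerations

This work uses no personal data. Standard DP protects the message only. The view and the decoded answer must still be restricted to the authorized querier.

## A Appendix: Proofs

### A.1 Proof of Theorem 1

**Privacy.** Step 1 is $(\varepsilon/2,0)$-DP. Fix $\tilde y$, and let $D'$ differ from $D$ at tuple $i$. By multilinearity, $|f(D')-f(D)|\le a_1(D)\le\Psi(D)$.

Moreover, $\partial_Sf(D')$ equals $\partial_Sf(D)$ if $i\in S$, and equals $\partial_Sf(D)\pm\partial_{S\cup\{i\}}f(D)$ otherwise. Hence $a_k(D')\le a_k(D)+a_{k+1}(D)$, where $a_{d+1}=0$. It follows that $\Psi(D')\le(1+\beta)\Psi(D)$. By (P2), step 3 is $(\varepsilon/2,0)$-DP, and composition applies.

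**Accuracy.** The decoder errs by $\Psi(D)\nu/\beta$, so it suffices to bound $\|\Psi(D)\|_2$. Fix $D$ and a nonempty $S$.

If $S$ contains an unauthorized tuple, then $\partial_Sf(D)=\partial_Sq(D)\in[0,\mathrm{CS}]$, and $\mathrm{CS}\le\sqrt{\mathrm{GS}\cdot\mathrm{CS}}$.

Otherwise, put $g=\partial_Sq(x,\cdot)$ and $\zeta=\tilde y-y$. The $\zeta_i$ are independent, centered, and bounded in absolute value by some $B=B(\varepsilon)\ge1$. Expanding at $y$ gives

$$\partial_Sf(D)=-\sum_{J\ne\emptyset}\partial_Jg(y)\prod_{i\in J}\zeta_i.$$

Since $q$ has nonnegative coefficients, $0\le\partial_Jg(y)\le\mathrm{CS}$ for $J\neq\emptyset$, and

$$\sum_J\partial_Jg(y)=g(y+\mathbf 1)\le2^dg(\mathbf 1)\le2^d\,\mathrm{GS}.$$

So the squared coefficients of the expansion sum to at most $2^d\,\mathrm{GS}\cdot\mathrm{CS}$.

For $t\ge2$, the function $|\partial_Sf(D)|^t$ is convex in each $\zeta_i$. Replacing each $\zeta_i$ by $B$ times a uniform sign can therefore only increase its mean. By (P3),

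$$\|\partial_Sf(D)\|_t\le(2tB^2)^{d/2}\sqrt{\mathrm{GS}\cdot\mathrm{CS}}.$$

There are at most $(2|\mathcal T|)^d$ sets $S$ of size at most $d$. With $t=2+d\ln(2|\mathcal T|)$, the $t$-norm of the maximum over $S$ is at most $e$ times this bound. Summing over $k$ proves the theorem. ∎

### A.2 Proof of Theorem 2

Let $A_x$ stack the matrices $W_{j_l}/\sigma_l$, so that $\Lambda_x=A_x^\top A_x$. This matrix is positive definite because $W_m=I$. The matrix $Q=A_x\Lambda_x^{-1/2}$ has orthonormal columns, so

$$\|W_{j_l}\Lambda_x^{-1/2}\|_{\mathrm{op}}\le\sigma_l.\tag{2}$$

**Accuracy.** The answer is unbiased. By (2), its standard deviation is at most $\sigma_0=\tau^{-(L+1)}\Gamma$. Since $L\le m$, this gives the stated bound.

**Changing a private tuple.** A tuple of a relation on $p$ affects at most $N(U_j\setminus p)$ entries of $W_jv(y)$, each by at most $N(V\setminus(p\cup U_j))$. The change therefore has Euclidean norm at most $\Delta_j$. Since $\sigma_l\ge\Delta_{j_l}/\tau$,

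$$\mu:=\|A_x(v(y)-v(y'))\|\le\tau\sqrt{L+1}=\kappa.$$

The covariance is unchanged, so the privacy loss has law $\mathcal N(\mu^2/2,\mu^2)$. With probability at least $1-\delta$, it is at most $\kappa^2/2+\kappa\sqrt{2\ln(1/\delta)}\le\varepsilon$.

**Changing an authorized tuple.** Suppose $x'$ differs from $x$ in one tuple of $x_i$, with $i$ in layer $l$. Factor $j$ of (1) equals $N(U_j)/\max\{N(e_j),N(U_{j-1})\}$. The maximum is $N(e_j)$ at the first index of a layer, and $N(U_{j-1})$ at its other indices. Telescoping and using the sorted order,

$$\frac{\Phi_{j_l}}{\Phi_{j_{l-1}}}=\frac{N(U_{j_l})}{N(e_{j_{l-1}+1})}\ge\frac{N(U_{j_l})}{N(e_i)}.\tag{3}$$

For $k\ge l$, the matrix $W_{j_k}$ does not change. For $k<l$, write $W_{j_k}=(C_{j_k+1}\cdots C_{j_l})W_{j_l}$. The first factor is a 0/1 matrix whose column $t$ can be nonzero only in row $t|_{U_{j_k}}$. That column changes only if $t|_{e_i}$ is the changed tuple, which holds for $N(U_{j_l})/N(e_i)$ columns. By (2) and (3),

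$$\|(W'_{j_k}-W_{j_k})\Lambda_x^{-1/2}\|_F^2\le\sigma_l^2\,\frac{\Phi_{j_l}}{\Phi_{j_{l-1}}}=\tau^2\sigma_{l-1}^2\le\tau^2\sigma_k^2.$$

Thus $F=(A_{x'}-A_x)\Lambda_x^{-1/2}$ has $\|F\|_F\le\kappa$. The symmetric matrix

$$H=\Lambda_x^{-1/2}\Lambda_{x'}\Lambda_x^{-1/2}-I=Q^\top F+F^\top Q+F^\top F$$

then has $\|H\|_F\le3\kappa\le1/2$. Let $\mu_s$ be its eigenvalues. The mean is unchanged, so for independent standard normals $g_s$ the privacy loss is

$$\tfrac12\sum_s\mu_s(g_s^2-1)+\tfrac12\sum_s\big(\mu_s-\ln(1+\mu_s)\big).$$

The second term is at most $\frac12\sum_s\mu_s^2\le9\kappa^2/2$. For the first, use $\mathbb Ee^{z(g^2-1)}\le e^{2z^2}$ for $|z|\le1/4$, with $z=\mu_s/(12\kappa)$. Markov's inequality bounds that term by $6\kappa(\ln(1/\delta)+1/8)$ with probability at least $1-\delta$. The total is then at most $6\kappa\ln(e/\delta)\le\varepsilon$, and (P1) completes the proof. ∎

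### A.3 Proof of Theorem 3

**Setup.** Fill all private relations but one. Restrict the remaining one to tuples with fixed values outside $U_m$. We may then assume that there is one private relation and that $V=U_m$.

Replace the message by the list of decoded answers for all possible views, each rounded to the nearest integer in $[0,N(V)]$. This is post-processing, and it at most doubles every absolute error. The new message takes finitely many values.

Let $(X,Y)$ be a uniform database and $O$ its message. Draw $Y'$ from the law of $Y$ given $(X,O)$, conditionally independently of $Y$. Put $K=2e^\varepsilon$ and $\rho=1/(1+K^3)$.

**Definition 2.** A random bit vector $\xi$ is *$\gamma$-balanced given $G$* if, for each $i$, with probability at least $1-\gamma$,

$$\Pr[\xi_i=1\mid\xi_{-i},G]\in[\rho,1-\rho].$$

Any subvector of such a $\xi$ is $\gamma$-balanced given $G$ and the remaining coordinates.

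**Definition 3.** A subset of $\mathbb R^k$ is *$\eta$-thin* if it is a union of at most $2^{\eta k}$ linear subspaces, each of dimension at most $\eta k$. A random vector $Z\in\mathbb R^k$ is *$(\eta,s)$-compressible* if some nonrandom $\eta$-thin set $\mathcal F$ satisfies $\Pr[\operatorname{dist}(Z,\mathcal F)>s\sqrt k]\le\eta$.

The proof uses three lemmas. Privacy gives balance (Lemma 1), balanced vectors stay away from thin sets (Lemma 2), and compressibility passes backward through a join (Lemma 3).

**Lemma 1 (Balance).** *$X$ is $9\delta$-balanced given $(Y,Y',O)$, and $Y$ is $9\delta$-balanced given $(X,Y',O)$.*

*Proof.* Let mass functions $P,P'$ satisfy the $(\varepsilon,\delta)$-DP inequality in both directions. For $E=\{P>KP'\}$, we have $P(E)\le P(E)/2+\delta$, so $P(E)\le2\delta$. Likewise, $E'=\{P'>KP\}$ has $P'(E')\le2\delta$, so $P(E')\le\delta$. Hence $P'/P\in[1/K,K]$ with $P$-probability at least $1-3\delta$.

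Let $\pi$ be the mass function of $(X,Y,O)$. Since the database is uniform, the observation applies to $\pi$ and its image under flipping one database bit. It also applies to their marginals on $(x,o)$. The mass function of $(X,Y,Y',O)$ is

$$\pi(x,y,o)\,\pi(x,y',o)/\pi(x,o).$$

Except with probability $9\delta$, flipping a given bit of $x$ changes each of the three factors by a ratio in $[1/K,K]$. The conditional odds of that bit then lie in $[K^{-3},K^3]$. Flipping a bit of $y$ affects only the first factor, so the same bound holds. ∎

For $0<\eta\le1/10$, define

$$\omega(\eta)=\eta+\frac{h(\eta)+2\eta+h(5\eta)}{h(\rho)}.$$

Note that $\omega(\eta)\to0$ as $\eta\to0$.

**Lemma 2 (Entropy).** *Let $\eta\le1/10$, and let $\xi\in\{0,1\}^b$ be $\eta$-balanced given $G$. Suppose $G$ determines a set $B$ of coordinates and a union $\mathcal G$ of at most $2^{\eta b}$ affine subspaces of $\mathbb R^B$, each of dimension at most $\eta b$. If $\Pr[\operatorname{dist}(\xi_B,\mathcal G)^2>\eta b]\le\eta$, then $\mathbb E|B|\le\omega(\eta)b$.*

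*Proof.* Consider the Boolean points within squared distance $\eta b$ of one of the subspaces, and suppose they shatter a set $J$. After projecting to $J$, all of $\{0,1\}^J$ is within that squared distance of an affine subspace of dimension at most $\eta b$. A uniform point of $\{0,1\}^J$ has covariance $I/4$, so its mean squared distance to that subspace is at least $(|J|-\eta b)/4$. Thus $|J|\le5\eta b$. By (P4), at most $2^{(\eta+h(5\eta))b}$ Boolean points are within squared distance $\eta b$ of $\mathcal G$.

Conditioning on whether $\xi_B$ is such a point bounds its entropy:

$$\mathrm H(\xi_B\mid G)\le h(\eta)+\eta b+(\eta+h(5\eta))b.$$

On the other hand, the chain rule and balance give

$$\mathrm H(\xi_B\mid G)\ge\sum_i\mathbb E\Big[\mathbf 1_{i\in B}\,h\big(\Pr[\xi_i=1\mid\xi_{-i},G]\big)\Big]\ge h(\rho)\big(\mathbb E|B|-\eta b\big).$$

Comparing the two bounds proves the lemma. ∎

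**Lemma 3 (Removing one relation).** *For every $\eta\in(0,1/10]$ there are $\eta'\in(0,\eta]$ and $C$, depending only on $\eta$ and $\rho$, with the following property. Let $\xi=(\xi_u)_{u\le b}$, with $\xi_u\in\{0,1\}^c$, be $\eta'$-balanced given $G$. Let $M=(M_u)_{u\le b}$ be real $r\times c$ matrices determined by $G$. If $M\xi:=(M_u\xi_u)_u\in\mathbb R^{br}$ is $(\eta',s)$-compressible for some $s>0$, then $M\in\mathbb R^{brc}$ is*

$$\Big(\eta,\ Cs/\sqrt{\min\{r,c\}}\Big)\text{-compressible}.$$

*Proof.* Put $k=brc$ and

$$\lambda=\rho\eta^2/64,\qquad a=\lceil32/(\eta\lambda)^2\rceil,\qquad r_0=\lceil12a/\eta\rceil.$$

Choose $\eta'\le\eta^2/(12a)$ so small that $r_0\eta'\le1/10$ and that $\theta=\sqrt{\omega(r_0\eta')}$ satisfies $\theta\le\eta$ and $h(\theta)\le\eta$. Let $\mathcal F'$ be the thin set for $M\xi$.

**Case $r<r_0$.** Let $M_{u,i}$ be column $i$ of $M_u$. Call it *heavy* if its norm exceeds $s'=s/\sqrt{\eta'}$. Fix $i$, let $B=\{u:M_{u,i}\text{ is heavy}\}$, and let $G_i$ consist of $G$ and all $\xi_{u,i'}$ with $i'\ne i$. Define an affine map $\psi:\mathbb R^{br}\to\mathbb R^B$ by

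$$\psi(z)_u=\frac{\big\langle z_u-\sum_{i'\ne i}\xi_{u,i'}M_{u,i'},\ M_{u,i}\big\rangle}{\|M_{u,i}\|^2}.$$

This map is determined by $G_i$, is $(1/s')$-Lipschitz, and sends $M\xi$ to $(\xi_{u,i})_{u\in B}$. With probability at least $1-\eta'$, that vector is within squared distance $\eta'br$ of $\psi(\mathcal F')$. Apply Lemma 2 to $(\xi_{u,i})_{u\le b}$ given $G_i$, with parameter $r_0\eta'$. It yields $\mathbb E|B|\le\theta^2b$.

Sum over $i$ and apply Markov's inequality. With probability at least $1-\theta$, at most $\theta bc$ columns are heavy. In that event, $M$ is within $s'\sqrt k$ of a coordinate subspace supported on at most $\theta bc$ columns. There are at most $2^{h(\theta)bc}$ such subspaces, each of dimension at most $\theta k$. So $M$ is $(\eta,s')$-compressible, and $C=\sqrt{r_0/\eta'}$ suffices in this case.

**Case $r\ge r_0$.** We recover most of $M$ from its products with resampled copies of $\xi$.

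*Sampling.* Let $g=\min\{c,\lfloor r/r_0\rfloor\}$, so that $g\ge\min\{r,c\}/(2r_0)$. Partition the $c$ column indices into groups $J$ with $g\le|J|\le2g$. Let $G_J$ consist of $G$ and all $\xi_{u,i}$ with $i\notin J$.

For each $J$, draw $2a|J|$ independent copies of $\xi$ from its law given $G_J$. Each copy has the same joint law with $G$ as $\xi$ does. Pair the copies and subtract, obtaining $a|J|$ differences $\chi\in\{-1,0,1\}^{b\times J}$, extended by zero outside $J$. There are $ac$ differences in all. Define the linear map

$$\mathcal L:\mathbb R^k\to(\mathbb R^{br})^{ac},\qquad\mathcal LM'=(M'\chi)_\chi.$$

*Few small eigenvalues.* Fix $u$ and $J$. Let $\Sigma=2\operatorname{Cov}(\xi_{u,J}\mid G_J)$, and let $\widehat\Sigma$ be the average of $\chi_u\chi_u^\top$ over the differences for $J$. Given $G_J$, the matrix $\widehat\Sigma$ has mean $\Sigma$, and each entry has variance at most $1/(a|J|)$. Hence $\mathbb E\|\widehat\Sigma-\Sigma\|_F^2\le|J|/a$.

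For $i\in J$, let

$$w_i=\mathbb E\big[\operatorname{Var}(\xi_{u,i}\mid\xi_{-(u,i)},G)\,\big|\,G_J\big].$$

The inner variance is at least $\rho/2$ except with probability $\eta'$. By Markov's inequality, $w_i\ge\rho/4$ except with probability $2\eta'$. The law of total variance gives $z^\top\Sigma z\ge2w_iz_i^2$ for every $z$.

Let $\Pi$ project onto the eigenvectors of $\Sigma$ with eigenvalue below $2\lambda$. Taking $z$ to be column $i$ of $\Pi$ gives $2w_i\Pi_{ii}^2\le2\lambda\Pi_{ii}$. So $\Pi_{ii}\le4\lambda/\rho$ whenever $w_i\ge\rho/4$, and therefore

$$\mathbb E\operatorname{tr}\Pi\le|J|(4\lambda/\rho+2\eta').$$

At most $\|\widehat\Sigma-\Sigma\|_F^2/\lambda^2$ eigenvalues of $\widehat\Sigma-\Sigma$ are below $-\lambda$. By the min–max principle, the expected number of eigenvalues of $\widehat\Sigma$ below $\lambda$ is at most

$$|J|\Big(\frac{4\lambda}\rho+2\eta'+\frac1{a\lambda^2}\Big)\le\frac{\eta^2|J|}8.$$

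The matrix $\mathcal L^\top\mathcal L$ is block diagonal, with $r$ copies of $a|J|\widehat\Sigma$ for each $(u,J)$. Let $\mathcal K$ be the span of its eigenvectors with eigenvalue below $ag\lambda$. Then $\mathbb E\dim\mathcal K\le\eta^2k/8$, so $\dim\mathcal K\le\eta k/2$ except with probability $\eta/4$.

Invert the remaining singular values of $\mathcal L$ to obtain a map $\mathcal L^+$. Its norm is at most $(ag\lambda)^{-1/2}$, and $\mathcal L^+\mathcal L$ is the orthogonal projection onto $\mathcal K^\perp$.

*Locating $M$.* Label each copy $\xi^*$ by a subspace of $\mathcal F'$ within $s\sqrt{br}$ of $M\xi^*$. If there is none, call the copy *failed* and label it by all of $\mathbb R^{br}$. Each of the $2ac$ copies fails with probability at most $\eta'$. So at most $4ac\eta'/\eta$ copies fail, except with probability $\eta/2$.

Let $\mathcal S\subseteq(\mathbb R^{br})^{ac}$ be the product, over all pairs, of the sum of the pair's two labels. Then $\operatorname{dist}(\mathcal LM,\mathcal S)\le2s\sqrt{ak}$, and hence

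$$\operatorname{dist}(M,\ \mathcal K+\mathcal L^+\mathcal S)\le2s\sqrt{k/(g\lambda)}.$$

Outside the two exceptional events,

$$\dim(\mathcal K+\mathcal L^+\mathcal S)\le\eta k/2+2a\eta'k+4a\eta'k/\eta\le\eta k.$$

*Counting subspaces.* The subspace $\mathcal K+\mathcal L^+\mathcal S$ is a function of the differences and labels alone. The differences have $\sum_Jab|J|^2\le2abgc\le2ak/r_0$ ternary entries, which gives at most $2^{4ak/r_0}$ choices. The labels give at most

$$(2^{\eta'br}+1)^{2ac}\le2^{2a\eta'k+2ak/r_0}$$

choices. The product is at most $2^{\eta k}$. Thus the possible subspaces of dimension at most $\eta k$ form a nonrandom $\eta$-thin set, and $C=2\sqrt{2r_0/\lambda}$ suffices in this case. ∎

**Completing the proof.** Choose $\eta_m\le1/10$ with $\omega(\eta_m)<1$. For $j=m,\dots,1$, let $\eta_{j-1}$ be the value $\eta'$ that Lemma 3 gives for $\eta_j$. Let $C^*$ be four times the product of the $m$ constants $C$, and set

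$$c_0=\min\{\eta_0/9,\ \sqrt{\eta_m}/C^*\}.$$

Suppose that $\delta\le c_0$ and that, on every database, the original answer errs by more than $c_0\sqrt\Phi$ with probability at most $c_0$.

Let $Z_j=W_j(Y-Y')$, with $W_j$ built from $X$. Then $Z_0=q(X,Y)-q(X,Y')$. The triples $(X,Y,O)$ and $(X,Y',O)$ have the same law and the same decoded answer. Hence $|Z_0|\le4c_0\sqrt\Phi$ with probability at least $1-2c_0\ge1-\eta_0$. Taking the thin set $\{0\}$ shows that $Z_0$ is $(\eta_0,4c_0\sqrt\Phi)$-compressible.

Next, $Z_{j-1}=C_jZ_j$ has the form $M\xi$, with $M=Z_j$, $\xi=X_j$, and

$$b=N(U_{j-1}\cap e_j),\qquad r=N(U_{j-1}\setminus e_j),\qquad c=N(e_j\setminus U_{j-1}).$$

Let $G$ consist of $Y$, $Y'$, $O$ and all authorized relations other than $X_j$. Then $G$ determines $Z_j$, and $X_j$ is $\eta_{j-1}$-balanced given $G$ by Lemma 1.

Apply Lemma 3 for $j=1,\dots,m$. By (1), the factors $\min\{r,c\}$ multiply to $\Phi$. So $Z_m=Y-Y'$ is $(\eta_m,C^*c_0)$-compressible, with some thin set $\mathcal F$.

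Since $(C^*c_0)^2\le\eta_m$, the vector $Y$ lies within squared distance $\eta_mN(V)$ of $Y'+\mathcal F$ with probability at least $1-\eta_m$. By Lemma 1, $Y$ is $\eta_m$-balanced given $(X,Y',O)$. Lemma 2, with $B$ the set of all coordinates, now gives $1\le\omega(\eta_m)$, a contradiction. ∎

### A.4 Proofs of the Corollaries

**Corollary 1.** Theorems 2 and 3 give the bound $\Theta(\sqrt\Phi)$. With domains of size $n\ge2$, each factor of (1) is a power of $n$. Factor $i$ equals 1 exactly when one of $e_i$ and $U_{i-1}$ contains the other. Since the $e_i$ are sorted by size, induction shows that all factors equal 1 exactly when $e_1\subseteq\dots\subseteq e_m$. Otherwise $\Phi\ge n$. ∎

**Corollary 2.** We have $\Delta_0=\max_pn^{|V\setminus p|}$. For $j\ge1$, we have $\Phi_j=n^{|U_j|-1}$, so

$$\Delta_j\sqrt{\Phi_j}=\max_p\ n^{|V\setminus p|+(|U_j\cap p|-1)/2}.$$

Maximizing over $j$ and applying Theorem 2 gives the upper bound.

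For the lower bound, fix a private relation on $p$. If $a_p\le1$, the contextual bound $\Omega(\mathrm{CS})$ suffices. Otherwise, fill every other private relation and every authorized relation whose attribute is outside $p$. The query becomes $n^{|V\setminus p|}$ times a fact-table query with $\Phi=n^{a_p-1}$, and Theorem 3 applies. ∎
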